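# ONE DIAGONAL ENTRY: A SHORT PROOF OF THE DESIGN GUARANTEES FOR ZERO-POOL ACTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When every sample must be produced by an experiment, an acquisition rule decides how the budget is divided among experimental conditions. The main theoretical result for the ZALMBIES rule says that its selections are D-optimal at cold start, and that under fixed value weights its allocation converges to explicit proportions, of Neyman form at exponent one. The existing convergence proof uses two Sherman–Morrison computations, a tensor-product test vector, a Kronecker factorization of the prior, and a three-stage limiting argument. We give a proof that uses none of these. One rank-one factorization, read at three values of a scalar, supplies all the linear algebra, and the bound on borrowed strength becomes the nonnegativity of a diagonal entry. Summing the greedy inequalities then gives the allocation. The proof is self-contained, applies to every positive-definite prior, and gives an explicit $O(1/n)$ error.

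## 1 INTRODUCTION

In prospective data collection, the learner chooses the conditions of an experiment before any sample from it exists. Anonymous (2027), called *the source paper* below, studies this problem when the conditions are bins in a lattice of categorical metadata. Its algorithm, ZALMBIES, repeatedly selects the bin maximizing $\hat U_k\alpha_k^{-\beta}$. Here $\hat U_k$ is a value weight and $\alpha_k$ is an effective sample size under a Bayesian ANOVA model.

The main theorem, announced in that paper's abstract and third contribution, has two parts. With constant weights, each selection is exactly D-optimal and independent of $\beta>0$ (source Theorem 3). With any fixed positive weights, the allocation becomes proportional to $\hat U_k^{1/\beta}$ (source Proposition 6).

The first part is a short classical calculation. The work lies in the second, because bins share parameters and a sample in one bin changes the scores of the others. The source paper controls this interaction by following the borrowed strength through every tier of the lattice. We observe that it is enough to look at the one column that a bin shares with no other.

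Our contributions are as follows. **(i)** We derive the determinant gain and two-sided bounds on $\alpha_k$ from a single identity (Proposition 1). **(ii)** We deduce both parts of the main theorem, under weaker hypotheses and with a finite-budget bound (Theorem 2). **(iii)** We show that the same argument handles weights that converge at any rate (App. A), and that the same identity supplies the convexity needed for the companion theorem on balanced designs (App. B).

## 2 RELATED WORK

**Sequential Optimal Design** — Adding the point of largest predictive variance is the algorithm of Wynn (1970) and Fedorov (1972). Its one-step D-optimality follows from the matrix determinant lemma, and we use that classical argument, proving the case of the lemma we need. The only earlier proof we know of the weighted allocation limit on this lattice is the source paper's. For the hierarchical prior, the bounds on $\alpha_k$ below are already implied by source Propositions 1 and 2. Our contribution is a shorter route to them and from them.

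**Posterior Variance and Rank-One Perturbations** — The closest earlier variance estimate we know is Lemma 7(i) of Srivastava et al. (2015), which places the scaled posterior precision of a correlated Gaussian arm within a constant of its sample count. It is stated in the coordinates of the arm means. Its proof uses a Sherman–Morrison recursion, a reordering of the observations, and a comparison with noiseless measurements. We instead use the standard description of $(\mathbf x^T\mathbf A^{-1}\mathbf x)^{-1}$ as the largest $s$ for which $\mathbf A\succeq s\,\mathbf x\mathbf x^T$. Busch & Gudder (1999) study this quantity as the strength of an operator along a ray.

**Apportionment and Tracking** — If $\alpha_k$ is replaced by the raw count, the rule becomes Adams's apportionment method, which underlies the efficient rounding of designs (Pukelsheim & Rieder, 1992). Our counting step bounds every count from above and recovers the lower bounds from the total. It is adapted from the tracking lemmas of Garivier & Kaufmann (2016, Lemma 15) and Degenne et al. (2019, Lemma 7). Those lemmas concern rules that see the exact counts, so they do not apply as stated. We give the argument in full.

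## 3 METHODOLOGY

We first fix the notation and then establish the one matrix fact that the proof needs.

### 3.1 PROBLEM SETTING

**The lattice.** Let $\mathcal C_1,\dots,\mathcal C_D$ be finite sets of categories, and let $\mathcal K\subseteq\prod_d\mathcal C_d$ be a set of $K\ge1$ bins. The $M$ columns of the ANOVA encoding are indexed by $z\in\prod_d(\mathcal C_d\cup\{*\})$. The vector $\mathbf x_j\in\{0,1\}^M$ of bin $j$ has a one in column $z$ exactly when $z_d\in\{*,j_d\}$ for all $d$. In particular, each bin $k$ is itself a column index, and that column is private to it:

$$(\mathbf x_j)_k=\delta_{jk}\qquad(j,k\in\mathcal K).\tag{1}$$

**The state.** Let $n_k$ count the samples assigned to bin $k$, whether already collected or pending in the current batch, and let $n=\sum_kn_k$. For a prior precision $\mathbf\Lambda\succ\mathbf 0$, define

$$\mathbf A=\mathbf\Lambda+\sum_{j\in\mathcal K}n_j\mathbf x_j\mathbf x_j^T,\qquad \alpha_k=\frac1{\mathbf x_k^T\mathbf A^{-1}\mathbf x_k},\qquad c=\sum_{k\in\mathcal K}\Lambda_{kk}.\tag{2}$$

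The source paper uses a diagonal *hierarchical prior*, with entry $\epsilon>0$ on the intercept and $\gamma^{r-1}$ on each column naming $r\ge1$ categories. In that case $c=K\gamma^{D-1}$. We allow any $\mathbf\Lambda\succ\mathbf 0$, so earlier design rows that do not encode bins of $\mathcal K$ can be absorbed into $\mathbf\Lambda$.

**The rule.** Fix weights $\hat U_k>0$ and an exponent $\beta>0$. Each step selects a bin maximizing $S_k=\hat U_k\alpha_k^{-\beta}$, with ties broken arbitrarily, and adds one to its count. Pending and collected samples enter (2) alike, so batch boundaries have no effect while the weights are fixed. Put

$$p_k=\hat U_k^{1/\beta}/Z,\qquad Z=\sum_j\hat U_j^{1/\beta}.$$

Since $S_k=(Zp_k/\alpha_k)^\beta$, bin $k$ maximizes the score if and only if

$$p_j\alpha_k\le p_k\alpha_j\qquad\text{for all }j\in\mathcal K.\tag{3}$$

### 3.2 WHAT BOUNDS THE EFFECTIVE SAMPLE SIZE

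The idea is that $\alpha_k$ is the largest number of samples, fractions allowed, that could be subtracted from bin $k$ while leaving $\mathbf A$ positive semidefinite. The $n_k$ samples actually present can certainly be subtracted. Subtracting more than $n_k+\Lambda_{kk}$ would make the private diagonal entry negative.

**Proposition 1** (Three readings of one factorization)**.** *In every state and for every bin $k$,*

$$\det(\mathbf A+\mathbf x_k\mathbf x_k^T)=(1+\alpha_k^{-1})\det\mathbf A,\qquad n_k\le\alpha_k\le n_k+\Lambda_{kk}.\tag{4}$$

*Proof.* Let $\mathbf v=\mathbf A^{-1/2}\mathbf x_k$, so that $\|\mathbf v\|^2=1/\alpha_k$. For real $t$,

$$\mathbf A+t\,\mathbf x_k\mathbf x_k^T=\mathbf A^{1/2}\,(\mathbf I+t\,\mathbf v\mathbf v^T)\,\mathbf A^{1/2}.\tag{5}$$

The middle factor has eigenvalue $1+t/\alpha_k$ on $\mathbf v$ and eigenvalue $1$ on $\mathbf v^\perp$. Hence the matrix (5) has determinant $(1+t/\alpha_k)\det\mathbf A$, and it is positive semidefinite exactly when $t\ge-\alpha_k$.

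- At $t=1$ we obtain the determinant formula.
- At $t=-n_k$ the matrix is $\mathbf\Lambda+\sum_{j\ne k}n_j\mathbf x_j\mathbf x_j^T\succeq\mathbf 0$, so $n_k\le\alpha_k$.
- At $t=-\alpha_k$ the matrix is positive semidefinite, so its $(k,k)$ entry is nonnegative. By (1), that entry is $\Lambda_{kk}+n_k-\alpha_k$. □

## 4 RESULTS

Start the rule from arbitrary counts $n_k^0$ with total $n^0$. After $B$ selections, write $\Delta n_k=n_k-n_k^0$, so that $n=n^0+B$. Part (i) below is source Theorem 3. Part (ii) is source Proposition 6 with an error bound added.

**Theorem 2** (Cold-start D-optimality and limiting allocation)**.**

(i) *If $\hat U$ is constant, then in every state the bins maximizing the score are exactly those minimizing $\alpha_k$. Equivalently, they are those maximizing $\mathbf x_k^T\mathbf A^{-1}\mathbf x_k$, and those maximizing the one-step increase of $\log\det\mathbf A$. Under any tie-break independent of $\beta$, the trajectory is the same for all $\beta>0$.*

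(ii) *For any fixed positive weights, any $\beta>0$, and every $B\ge0$,*

$$\sum_k|n_k-p_kn|\le2C,\qquad\sum_k|\Delta n_k-p_kB|\le2C,\qquad\text{where }C=n^0+K+c.\tag{6}$$

*In particular, $n_k/n\to p_k$ and $\Delta n_k/B\to p_k$ as $B\to\infty$, and every bin is selected infinitely often.*

*Proof.* *(i)* All $p_k$ are equal, so (3) says that $k$ minimizes $\alpha_k$. By (2) and (4), this is the same as maximizing $\mathbf x_k^T\mathbf A^{-1}\mathbf x_k$ or the updated determinant. The condition does not involve $\beta$, so the trajectories agree step by step.

*(ii)* Suppose $k$ is about to be selected. Summing (3) over $j$ and applying (4) at both ends gives

$$n_k\;\le\;\alpha_k\;\le\;p_k\sum_j\alpha_j\;\le\;p_k(n+c).\tag{7}$$

So a bin can gain a sample only while its count is at most $p_k(n+c)$. This threshold never decreases, and $\Delta n_k\le n_k$ starts at zero. Therefore $\Delta n_k\le1+p_k(n+c)$ for every bin at all times. Rearranging in two ways,

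$$n_k-p_kn\le n_k^0+1+p_kc,\qquad\Delta n_k-p_kB\le1+p_k(n^0+c).$$

In each family, the left sides sum to zero over $k$, and the right sides are nonnegative and sum to $C$. The positive parts of the left sides thus total at most $C$, and the negative parts have the same total. This proves (6). Dividing by $n$ or $B$ gives the limits, and $p_k>0$ gives $\Delta n_k\to\infty$. □

**Remark 1** (Neyman proportions). At $\beta=1$ the limit is $p_k\propto\hat U_k$. This is the allocation of Neyman (1934) for equally weighted strata when $\hat U_k$ is read as a within-bin standard deviation, which is the source paper's interpretation. The theorem does not depend on that reading.

## 5 DISCUSSION

Table 1 compares the two proofs, including the supporting propositions on which the original depends.

Table 1: What each step requires in the two proofs.

| Step | Source paper | This paper |
|---|---|---|
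| Determinant gain | Matrix determinant lemma, cited | (5) at $t=1$ |
| $\alpha_k\ge n_k$ | Sherman–Morrison on a reduced matrix | (5) at $t=-n_k$ |
| $\alpha_k-n_k$ is bounded | Cauchy–Schwarz, a tensor-product test vector, a Kronecker factorization, and $\epsilon\le\gamma^{-1}$ | One entry of (5) at $t=-\alpha_k$ |
| Scores are monotone | A second Sherman–Morrison computation | Not needed |
| No bin is starved | A separate proof by contradiction | A consequence of the limit |
| Allocation converges | Last selection times and limits of score ratios | The sum (7) |

There are two savings. The private column replaces the computation over the whole lattice, and with it every structural assumption on the prior. Comparing the selected bin with the total then removes any need to follow the scores over time, or to know beforehand that all counts diverge. The D-optimality argument was already short, and here it comes from the same identity at no extra cost.

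The longer computation in the source paper does give a sharper auxiliary constant. For the hierarchical prior, it improves our bound $\alpha_k-n_k\le\gamma^{D-1}$ by the factor $\prod_d(m_d-1+\gamma^{-1})/(m_d+\gamma^{-1})$, where $m_d=|\mathcal C_d|$. We do not recover this factor, which appears in neither part of the main theorem.

Some hypothesis such as (1) is necessary for the allocation limit. In an intercept-only model all $\alpha_k$ coincide, and the rule only ever selects bins of largest weight. Part (ii), like the original result, therefore does not cover the variants that compute $\alpha_k$ from main effects alone. Part (i) does not use (1) and holds for any nonzero design vectors.

## 6 CONCLUSIONS

Both guarantees for ZALMBIES follow from one rank-one factorization and one summed inequality. A private column keeps each effective sample size within a constant of the true count, and greedy selection then keeps each count within a constant of its target. The resulting bound is uniform in the value weights and in $\beta$.

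## AI USE STATEMENT

The proofs and text of this paper were produced by an AI system. They have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

The complete proof of the main theorem is in Sections 3 and 4. No proof relies on numerical computation or takes a cited result as a premise.

## A WEIGHTS THAT CHANGE DURING THE RUN

In practice the value weights are refitted between batches, a case for which the source paper makes no claim. Inequality (7) involves only the current step, so it survives refitting. The following is the analogue for effective sample sizes of direct tracking (Garivier & Kaufmann, 2016, Lemma 17).

**Proposition 3** (Convergent weights)**.** *Suppose the step taken at total count $n$ uses nonnegative weights, not all zero, with target proportions $p_k(n)$. If $p_k(n)\to p_k$ for every $k$, then $n_k/n\to p_k$ for every $k$.*

*Proof.* Fix $\delta>0$, and take as the initial state one from which $p_k(n)\le p_k+\delta$ always holds for all $k$. Conditions (3) and (7) hold at each step with the current proportions. Hence a selected bin has $n_k\le(p_k+\delta)(n+c)$, and as before,

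$$\Delta n_k\le1+(p_k+\delta)(n+c)$$

for every bin at all later times. Since $\delta$ was arbitrary, $\limsup n_k/n\le p_k$ for every $k$. The proportions sum to one, so also $\liminf n_k/n\ge1-\sum_{j\ne k}p_j=p_k$. □

No rate of convergence is required. Whether the fitted weights converge depends on the model being trained, and we do not address that question.

## B THE BALANCED DESIGN

Source Theorem 4 is a companion result about the design criteria, independent of the acquisition rule. We prove it here because (5) also yields the convexity facts that the source paper cites. The averaging step is the classical one used there (Kiefer, 1975; Pukelsheim, 1987).

Take the full lattice and the hierarchical prior. Let $\mathcal G$ be the group of relabelings of the categories within each dimension. Each $g\in\mathcal G$ permutes the column indices, leaving the symbol $*$ fixed. Its permutation matrix satisfies $\mathbf P_g\mathbf x_k=\mathbf x_{g(k)}$ and $\mathbf P_g\mathbf\Lambda\mathbf P_g^T=\mathbf\Lambda$. For a budget $N$ and a probability vector $\xi$ on $\mathcal K$, put

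$$\mathcal A(\xi)=\mathbf\Lambda+N\sum_k\xi_k\mathbf x_k\mathbf x_k^T.$$

Call a criterion $\Phi$ *invariant* if $\Phi(\mathbf P_g\mathbf A\mathbf P_g^T)=\Phi(\mathbf A)$ for all $g\in\mathcal G$ and $\mathbf A\succ\mathbf 0$.

**Theorem 4** (Uniform weights are optimal)**.** (i) *The uniform design $\bar\xi\equiv1/K$ maximizes $\Phi(\mathcal A(\xi))$ for every concave invariant $\Phi$, and minimizes it for every convex invariant $\Phi$.* (ii) *It is D-, A-, E-, G-, and V-optimal.*

*Proof.* *(i)* Identify $\mathcal C_d$ with $\mathbb Z/m_d\mathbb Z$, so that each $h\in\mathcal K$ defines the relabeling $k\mapsto k+h$. For fixed $k$, the sum $k+h$ runs once through all bins as $h$ varies. Hence

$$\frac1K\sum_{h\in\mathcal K}\mathbf P_h\,\mathcal A(\xi)\,\mathbf P_h^T=\mathcal A(\bar\xi).$$

Jensen's inequality and invariance give the claim.

*(ii)* The factorization (5) applies to any $\mathbf A\succ\mathbf 0$ and $\mathbf x\ne\mathbf 0$, and shows that

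$$\alpha(\mathbf A,\mathbf x):=(\mathbf x^T\mathbf A^{-1}\mathbf x)^{-1}=\max\{s:\mathbf A\succeq s\,\mathbf x\mathbf x^T\}.$$

Taking a convex combination of two such matrix inequalities shows that $\alpha$ is concave in $\mathbf A$. It is also positive, so its reciprocal $\mathbf x^T\mathbf A^{-1}\mathbf x$ is convex and its logarithm is concave.

The A- and V-criteria sum $\mathbf x^T\mathbf A^{-1}\mathbf x$ over the coordinate vectors and over the bin vectors, respectively. The E- and G-criteria take its maximum over the unit sphere and over the bin vectors, respectively. Every $\mathbf P_g$ permutes each of these sets, so all four criteria are convex and invariant.

The D-criterion $\log\det\mathbf A$ is invariant as well. Let $\mathbf A_{[i]}$ be the leading $i\times i$ block of $\mathbf A$, and let $\mathbf e_i$ be the last coordinate vector of $\mathbb R^i$. Cramer's rule gives $\alpha(\mathbf A_{[i]},\mathbf e_i)=\det\mathbf A_{[i]}/\det\mathbf A_{[i-1]}$, with $\det\mathbf A_{[0]}=1$. Thus

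$$\log\det\mathbf A=\sum_{i=1}^M\log\alpha(\mathbf A_{[i]},\mathbf e_i)$$

is concave, and part (i) applies to all five criteria. □
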